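\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathrm{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}
\title{Optimal stopping of diffusions with oscillating volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the perpetual discounted stopping of $dX=\sigma(X)\,dW$ with a continuous reward $g\geq0$ of subexponential growth. Fix $0<\sigma_1<\sigma_2$. We prove that the stopping region is an interval for every positive discount rate and every Borel volatility with values in $[\sigma_1,\sigma_2]$ if and only if $\{g>0\}$ is an interval on which $g^{1-\sigma_1^2/\sigma_2^2}$ is concave. For the reward $((1+x)^+)^p$, $p>1$, this condition fails when $\sigma_2^2/\sigma_1^2>p/(p-1)$. In that case we determine, for each discount rate, all the sets that occur as stopping regions, and we compute the rate at which the continuation region of oscillating Brownian motion becomes disconnected. This extends a theorem of Mordecki and Salminen, which concerns $p=2$ and a volatility with one jump. The starting point is a criterion for regular diffusions with natural boundaries, which is also applied to skew Brownian motion with drift.
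\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 60J65\\

\noindent{\bf Keywords:} oscillating Brownian motion, disconnected continuation region, power concavity, time change.

\section{Introduction}

A local irregularity of a diffusion can destroy the optimality of threshold rules, even for a very simple reward. The continuation region then acquires a bounded component, called a \emph{bubble} in \cite{MSdrift}. Alvarez and Salminen \cite{AS} showed that a skew point can have this effect; geometric models with one or several skew points were solved by Zervos et al.\ \cite{ZRLB} and Maeda \cite{Maeda}. A jump of the drift can do the same, as shown by Mordecki and Salminen \cite{MSdrift}. In \cite{MS} these authors treated a jump of the volatility. Their process is the oscillating Brownian motion (OBM), with volatility $\sigma_1$ to the left of the origin and $\sigma_2$ to the right, and their reward is $((1+x)^+)^2$. They found no bubble when $\sigma_2^2\leq2\sigma_1^2$. Their main theorem states that otherwise there is a bubble exactly for the discount rates in $[r_0,\sigma_2^2)$, for some $r_0\in(2\sigma_1^2,\sigma_2^2)$.

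For a fixed diffusion and a fixed rate, general solution methods are available in Salminen \cite{Salminen}, Dayanik and Karatzas \cite{DK}, Lamberton and Zervos \cite{LZ} and Crocce and Mordecki \cite{CMalg}. Necessary and sufficient conditions for a threshold solution are given in \cite{CM} and \cite{ArS}. Results that hold over a whole class of processes are known in the L\'evy case. There, increasing log-concave rewards give threshold solutions (Hsiau, Lin and Yao \cite{HLY}, Lin and Yao \cite{LY}), and \cite{HLY} obtains a converse by varying the drift of a Brownian motion.

Here we replace the single jump of \cite{MS} by an arbitrary Borel volatility with values in $[\sigma_1,\sigma_2]$, and the quadratic reward by any continuous $g\geq0$ of subexponential growth. Put $K=\sigma_2^2/\sigma_1^2>1$. The main result, Theorem \ref{main}, says that no such volatility produces a bubble, at any rate, if and only if $\{g>0\}$ is an interval on which $g^{1-1/K}$ is concave. If some volatility produces a bubble, then so does an OBM with a suitably placed jump. For the reward $((1+x)^+)^p$, $p>1$, the critical ratio is therefore the conjugate exponent $p/(p-1)$, which explains the constant $2$ in \cite{MS}.

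We then describe what happens for these power rewards above the critical ratio. Theorem \ref{obm} solves the problem for OBM at every rate and expresses $r_0$ through the root of one elementary equation. Theorem \ref{classification} lists all the possible stopping regions: every bubble is an initial segment of an OBM bubble, and disjoint segments can be combined freely. One two-valued volatility can even give infinitely many bubbles at every rate (Proposition \ref{infinite}).

Theorem \ref{main} is deduced from an exact criterion for the absence of bubbles at all rates, valid for regular diffusions with natural boundaries (Theorem \ref{criterion}). In the last section this criterion gives one formula covering jumps of the volatility, jumps of a non-negative drift, and skewness.

\section{Diffusions and the stopping problem}

Let $X$ be a regular diffusion on $\R$ without killing and with natural boundaries, with scale function $S$ and speed measure $m$ (see \cite{BS}). Write $D^+$ and $D^-$ for the right and left derivatives with respect to $S$. A function $h$ is called \emph{DC} on an open interval if it is locally a difference of two $S$-convex functions, and then $D^2h$ denotes the Stieltjes measure of $D^+h$. For $r>0$, such a function is \emph{$r$-harmonic} if $D^2h=rh\,m$, and \emph{$r$-superharmonic} if $D^2h\leq rh\,m$.

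The increasing and decreasing positive $r$-harmonic functions $\psi_r$ and $\varphi_r$ give the laws of the hitting times $H_y$:
\begin{equation}\label{hit}
\E_x[\e^{-rH_y}]=\frac{\psi_r(x)}{\psi_r(y)},\qquad
\E_y[\e^{-rH_x}]=\frac{\varphi_r(y)}{\varphi_r(x)},\qquad x<y.
\end{equation}
Following \cite{Salminen}, we associate with a DC function $h$ the right-continuous function
\begin{equation}\label{G}
G_r[h]:=hD^+\psi_r-\psi_rD^+h=-\psi_r^2\,D^+(h/\psi_r),
\qquad dG_r[h]=\psi_r\,(rh\,m-D^2h).
\end{equation}
We often use the \emph{maximum principle}: an $r$-superharmonic function with non-negative limits at both ends of an interval is non-negative on it. This holds because the function is $S$-concave wherever it is negative.

The reward $g\colon\R\to[0,\infty)$ is always continuous, the set $J:=\{g>0\}$ is non-empty, and
\begin{equation}\label{growth}
\lim_{x\to\infty}\frac{g(x)}{\psi_r(x)}=\lim_{x\to-\infty}\frac{g(x)}{\varphi_r(x)}=0\quad\text{for all }r>0.
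\end{equation}
The optimal stopping problem (OSP) has value function
$$
V_r(x)=\sup_\tau\E_x\big[\e^{-r\tau}g(X_\tau);\,\tau<\infty\big],
$$
stopping region $\Gamma_r=\{V_r=g\}$ and continuation region $\C_r=\R\setminus\Gamma_r$. A bubble is a bounded component of $\C_r$. We call the OSP \emph{bubble-free} if there is no bubble for any $r>0$, that is, if every $\Gamma_r$ is an interval.

The following facts are standard; see \cite[Section 5.2]{DK} and \cite{Salminen}.

\begin{proposition}\label{known}
For $r>0$ the function $V_r$ is finite, positive and continuous, $\Gamma_r$ is a non-empty closed subset of $\R$ contained in $J$, and the first entrance time into $\Gamma_r$ is optimal. The function $V_r$ is $r$-superharmonic on $\R$ and $r$-harmonic on $\C_r$. The ratio $V_r/\psi_r$ is non-increasing, and constant to the left of $\inf\Gamma_r$. The ratio $V_r/\varphi_r$ is non-decreasing, and constant to the right of $\sup\Gamma_r$.
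\end{proposition}

We record three familiar consequences.

\begin{lemma}\label{basic}
{\rm(a)} The map $r\mapsto V_r(x)$ is non-increasing and continuous on $(0,\infty)$. Hence $\Gamma_r=\bigcap_{s>r}\Gamma_s$.

{\rm(b)} The reward is not $r$-superharmonic on any bubble of $\C_r$.

{\rm(c)} An open subinterval of $J$ on which $D^2g=\ell g\,m$, for a function $\ell>r$, is contained in $\C_r$.
\end{lemma}

\begin{proof}
The map in (a) is a finite supremum of convex non-increasing functions. For (b), apply the maximum principle to $g-V_r$. For (c), suppose that $h=V_r-g\geq0$ vanishes at a point $x$ of the interval. Then $D^-h(x)\leq0\leq D^+h(x)$, while $D^2h\leq rh\,m-(\ell-r)g\,m$. So $D^+h(x)=0$. By \eqref{G}, $G_r[h]$ vanishes at $x$ and is strictly increasing. Thus $h/\psi_r$ becomes negative to the right of $x$, which is impossible.
\end{proof}

\section{A criterion for the absence of bubbles}

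Put $u_r=D^+\psi_r/\psi_r$ and $\bar u_r=-D^-\varphi_r/\varphi_r$. These functions are positive and locally bounded.

\begin{lemma}\label{ur}
As functions of $r$, both $u_r(x)$ and $\bar u_r(x)$ are concave and strictly increasing. They tend to infinity as $r\to\infty$, locally uniformly in $x$. For $t<s$ we have $u_t\geq(t/s)u_s$ and $\bar u_t\geq(t/s)\bar u_s$.
\end{lemma}

\begin{proof}
By \eqref{hit}, $\log(\psi_r(y)/\psi_r(x))$ is non-negative, increasing and concave in $r$ for $x<y$. Dividing by $S(y)-S(x)$ and letting $y\downarrow x$, we see that $u_r(x)$ is concave and non-decreasing, and that $u_r(x)/r$ is non-increasing.

Let $\Delta=S(x)-S(x-\delta)$ and $\mu=m((x-\delta,x))$. Since $\psi_r$ is increasing and $S$-convex,
$$
D^+\psi_r(x)\geq r\mu\,\psi_r(x-\delta)\geq r\mu\big(\psi_r(x)-\Delta\,D^+\psi_r(x)\big).
$$
Hence $1/u_r(x)\leq\Delta+1/(r\mu)$, which gives the locally uniform divergence. A concave function that tends to infinity is strictly increasing. The proof for $\bar u_r$ is symmetric.
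\end{proof}

If $g$ is DC on $J$, define for $x\in J$
\begin{equation}\label{R}
R(x):=\inf\big\{r>0\colon D^+g(x)\leq u_r(x)g(x)\text{ and }-D^-g(x)\leq\bar u_r(x)g(x)\big\}.
\end{equation}
By Lemma \ref{ur}, $R$ is Borel and locally bounded on $J$. It is computed from $g$ and the fundamental solutions, without solving any stopping problem. At a point of $\Gamma_r$ the function $V_r-g$ has a minimum, so Proposition \ref{known} gives
\begin{equation}\label{necessary}
D^+g\leq D^+V_r\leq u_rg,\qquad -D^-g\leq-D^-V_r\leq\bar u_rg\qquad\text{on }\Gamma_r.
\end{equation}
In particular $R\leq r$ on $\Gamma_r$.

\begin{theorem}\label{criterion}
The OSP is bubble-free if and only if $J$ is an interval, $g$ is DC on $J$, and
\begin{equation}\label{crit}
D^2g\leq Rg\,m\quad\text{on }J.
\end{equation}
In that case $\Gamma_r=\{x\in J\colon R(x)\leq r\}$ for all $r>0$.
\end{theorem}

The function $\rho$ in the proof is an indifference level of the kind studied in \cite{Klimmek}. The passage to the limit in the discount rate develops an idea of \cite{MSdrift,MS}.

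\begin{proof}
Assume first the three conditions, and suppose that $(a,b)$ is a bubble of $\C_r$. Then $[a,b]\subset J$, so $s:=\sup_{(a,b)}R$ is finite. By \eqref{crit} and Lemma \ref{basic}(b), $s>r$.

By \eqref{G} and \eqref{crit}, the function $G_s[g]=\psi_sg\,(u_s-D^+g/g)$ is non-decreasing on $[a,b)$. It is positive at $a$, by \eqref{necessary} and because $u_s>u_r$. Hence $D^+g/g\leq u_s-\delta$ on $(a,b)$ for some $\delta>0$. The symmetric argument, with $\varphi_s$ and starting from $b$, gives $-D^-g/g\leq\bar u_s-\delta$ on $(a,b)$, after decreasing $\delta$ if necessary. By the last assertion of Lemma \ref{ur}, both inequalities in \eqref{R} then hold throughout $(a,b)$ at some rate $t<s$. This contradicts the definition of $s$.

Conversely, assume that every $\Gamma_r$ is an interval. We claim that $\bigcup_r\Gamma_r$ is dense in $J$. Otherwise some bounded interval $(a,b)\subset J$ lies in every $\C_r$. For $x\in(a,b)$ and $r\geq1$ we then have
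$$
0<g(x)\leq V_r(x)\leq\max\{V_1(a),V_1(b)\}\,\E_x[\e^{-r(H_a\wedge H_b)}],
$$
and the right side tends to $0$ as $r\to\infty$. This proves the claim.

The union is an interval, and it is a dense subset of the open set $J$, so it equals $J$. Every compact subinterval of $J$ therefore lies in some $\Gamma_r$, where $g=V_r$. Thus $g$ is DC on $J$.

Put $\rho(x)=\inf\{r>0\colon x\in\Gamma_r\}$ for $x\in J$. By Lemma \ref{basic}(a), $\Gamma_r=\{\rho\leq r\}$. We have $D^2g\leq rg\,m$ on $\Gamma_r$. In the interior this holds because $g=V_r$, and at an endpoint $x$ because $D^2g(\{x\})\leq D^2V_r(\{x\})$ by \eqref{necessary}. Applying this on the sets $\{(j-1)\varepsilon\leq\rho<j\varepsilon\}$, $j\geq1$, and letting $\varepsilon\to0$, we obtain $D^2g\leq\rho g\,m$.

Since $R\leq\rho$, it remains to prove that $\rho\leq R$. Let $x\in J$ and $0<r<\rho(x)$. By symmetry we may assume that $x<c:=\min\Gamma_r$. Take $y\in(x,c)$, so that $r<\rho(y)<\infty$. For $r\leq s<\rho(y)$ the interval $\Gamma_s$ contains $c$ but not $y$, and so lies to the right of $y$. By Proposition \ref{known} and \eqref{hit},
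$$
g(x)\leq V_s(x)=V_s(y)\,\E_x[\e^{-sH_y}]\leq V_s(y)\,\frac{\psi_r(x)}{\psi_r(y)}.
$$
As $s\uparrow\rho(y)$ we have $V_s(y)\to g(y)$. Hence $g(x)/\psi_r(x)\leq g(y)/\psi_r(y)$. Letting $y\downarrow x$ gives $D^+g(x)\geq u_r(x)g(x)$. Since $u_r(x)$ is strictly increasing in $r$, we conclude that $R(x)\geq r$.
\end{proof}

\section{Optimal stopping with oscillating volatility}

Let $K>1$. For a Borel function $\theta\colon\R\to[1,K]$, let $X^\theta$ be the diffusion with scale function $S$ and speed measure $m/\theta$. Its generator is $\theta$ times that of $X$, and its boundaries are natural. We mark the objects attached to it with a superscript $\theta$. By a time change,
\begin{equation}\label{timechange}
\frac{\psi^\theta_r(x)}{\psi^\theta_r(y)}=\E_x\Big[\exp\Big(-r\int_0^{H_y}\frac{dt}{\theta(X_t)}\Big)\Big],\qquad x<y,
\end{equation}
and similarly for $\varphi_r^\theta$. From $\theta\leq K$ it follows that \eqref{growth} holds for $X^\theta$. From $\theta\geq1$ it follows that $u^\theta_r\leq u_r$ and $\bar u^\theta_r\leq\bar u_r$, so that $R^\theta\geq R$.

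\begin{proposition}\label{robust}
If $m$ has no atoms, the following are equivalent.
\begin{description}
\item{\rm(a)} The OSP for $X^\theta$ is bubble-free for every Borel $\theta\colon\R\to[1,K]$.
\item{\rm(b)} It is bubble-free whenever $\theta$ equals $1$ on one side of some point and $K$ on the other side.
\item{\rm(c)} $J$ is an interval, $g$ is DC on $J$, and $K\,D^2g\leq Rg\,m$ on $J$.
\end{description}
\end{proposition}

\begin{proof}
Under (c) we have $D^2g\leq Rg\,m/K\leq R^\theta g\,m/\theta$, so (a) follows from Theorem \ref{criterion}. Clearly (a) implies (b).

Assume (b). By Theorem \ref{criterion}, applied to any one of these $\theta$, $J$ is an interval, $g$ is DC on $J$, and the part of $D^2g$ that is singular with respect to $m$ is non-positive. Write the absolutely continuous part as $\ell g\,m$. We must show that $K\ell\leq R$ $m$-almost everywhere.

For $m$-almost every $\zeta\in J$ we have $D^+g(\zeta)=D^-g(\zeta)$, and the $m$-averages of $\ell$ over $(\zeta,\zeta+\delta)$ and over $(\zeta-\delta,\zeta)$ tend to $\ell(\zeta)$ as $\delta\to0$. Fix such a point and let $s>R(\zeta)$.

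Suppose that $D^+g(\zeta)\geq0$. Take $\theta=1$ to the left of $\zeta$ and $\theta=K$ to the right. Since $m$ has no atoms, $u_s$, $u_s^\theta$ and $\bar u_s^\theta$ are continuous, and \eqref{timechange} gives $u^\theta_s(\zeta)=u_s(\zeta)$. Therefore the inequalities
$$
D^+g<u^\theta_s\,g,\qquad -D^-g<\bar u^\theta_s\,g
$$
hold at $\zeta$, and hence near $\zeta$. So $R^\theta\leq s$ near $\zeta$. Theorem \ref{criterion} for $X^\theta$ now gives $K\ell\leq s$ almost everywhere on some interval $(\zeta,\zeta+\delta)$, and thus $K\ell(\zeta)\leq s$. If $D^+g(\zeta)<0$, exchange left and right. Letting $s\downarrow R(\zeta)$ completes the proof.
\end{proof}

Now fix $0<\sigma_1<\sigma_2$ and put
$$
K=\sigma_2^2/\sigma_1^2,\qquad k=\sigma_2/\sigma_1.
$$
Let $\Sigma$ be the set of Borel functions $\sigma\colon\R\to[\sigma_1,\sigma_2]$. The diffusion with volatility $\sigma$ is the weak solution of $dX_t=\sigma(X_t)\,dW_t$, where $W$ is a standard Brownian motion. It has $S(x)=x$ and $m(dx)=2\,dx/\sigma^2(x)$. For $\sigma\in\Sigma$, condition \eqref{growth} says that $g$ has \emph{subexponential growth}: $g(x)\e^{-\varepsilon|x|}\to0$ as $|x|\to\infty$, for every $\varepsilon>0$. We can now state the main result.

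\begin{theorem}\label{main}
Let $g\geq0$ be continuous, not identically zero, and of subexponential growth. The following are equivalent.
\begin{description}
\item{\rm(a)} The stopping region is an interval for every $r>0$ and every $\sigma\in\Sigma$.
\item{\rm(b)} The stopping region is an interval for every $r>0$ and every OBM with volatility $\sigma_1$ on one side of some point and $\sigma_2$ on the other side.
\item{\rm(c)} The set $\{g>0\}$ is an interval, and $g^{1-1/K}$ is concave on it.
\end{description}
\end{theorem}

\begin{proof}
Apply Proposition \ref{robust} to $X=\sigma_1W$ and $\theta=\sigma^2/\sigma_1^2$. Here $u_r=\bar u_r=\sqrt{2r}/\sigma_1$, so $R=\frac12\sigma_1^2(g'/g)^2$ almost everywhere. The inequality in Proposition \ref{robust}(c) becomes
\begin{equation}\label{conc}
D^2g\leq\frac{(g')^2}{Kg}\,dx.
\end{equation}
The function $g$ is DC on $J$ if and only if $g^{1-1/K}$ is, and then
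$$
D^2\big(g^{1-1/K}\big)=\Big(1-\frac1K\Big)g^{-1/K}\Big(D^2g-\frac{(g')^2}{Kg}\,dx\Big).
$$
So \eqref{conc} is equivalent to the concavity of $g^{1-1/K}$.
\end{proof}

For a non-decreasing reward only the upward oscillation of the volatility matters. Indeed, let $\sigma$ be any Borel function, bounded and bounded away from zero, with $\sigma(y)\leq k\sigma(x)$ whenever $x<y$. A time change as in \eqref{timechange} gives $u_r(y)\leq k\sqrt{2r}/\sigma(y)$, so that $R\geq\sigma^2(g'/g)^2/(2K)$ almost everywhere. Thus \eqref{conc} implies \eqref{crit}, and under (c) the OSP is again bubble-free.

\section{Optimal stopping of OBM with power reward}

In this section and the next,
\begin{equation}\label{super}
g(x)=((1+x)^+)^p,\qquad p>1,\qquad K>\frac p{p-1}.
\end{equation}
By Theorem \ref{main}, smaller values of $K$ produce no bubbles. Given $r>0$ and $\sigma\in\Sigma$, we change variables by
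$$
\lambda=\frac{\sqrt{2r}}{\sigma_1},\quad y=\lambda(1+x),\quad f(y)=(y^+)^p,\quad v(y)=\lambda^pV_r(x),\quad q(y)=\frac{\sigma_1^2}{\sigma^2(x)}.
$$
Then $1/K\leq q\leq1$, harmonic functions solve $w''=qw$, and the stopping region becomes $F(q):=\{v=f\}=\lambda(1+\Gamma_r)$. By a time change,
$$
v(y)=\sup_\tau\E_y\Big[\exp\Big(-\frac12\int_0^\tau q(W_t)\,dt\Big)f(W_\tau);\,\tau<\infty\Big].
$$
So $v$ decreases and $F(q)$ grows when $q$ increases. For constant volatilities, Theorem \ref{criterion} gives the classical solutions $F(1)=[p,\infty)$ and $F(1/K)=[pk,\infty)$. Consequently
\begin{equation}\label{bounds}
[pk,\infty)\subset F(q)\subset[p,\infty),\qquad v(-\infty)=0.
\end{equation}
Smooth fit holds at every $y\in F(q)$, because $v'(y-)\leq f'(y)\leq v'(y+)$ and a superharmonic function has no convex corner. We say that two functions are \emph{tangent} at a point if their values and derivatives agree there.

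\begin{lemma}\label{verify}
Let $w\geq f$ have a locally Lipschitz derivative, with $w(-\infty)=0$ and $w=f$ near $+\infty$. If $w''\leq qw$ a.e., with equality a.e.\ on $\{w>f\}$, then $w=v$.
\end{lemma}

\begin{proof}
Apply the maximum principle to $w-v$ on the components of $\{v>w\}$, and to $v-w$ on those of $\{w>v\}$. At infinite endpoints use \eqref{bounds}.
\end{proof}

Put $y_*=\sqrt{p(p-1)K}$, so that $p<y_*<pk$. We have $f''<f$ on $[p,\infty)$, $f''>f/K$ on $(0,y_*)$, and $f''<f/K$ on $(y_*,\infty)$. For $a,b>0$, the solutions of $w''=w$ and $w''=w/K$ tangent to $f$ at $a$ and $b$, respectively, are
\begin{align*}
U_a(y)&=f(a)\cosh(y-a)+f'(a)\sinh(y-a),\\
T_b(y)&=f(b)\cosh\frac{y-b}k+kf'(b)\sinh\frac{y-b}k.
\end{align*}
They satisfy
\begin{equation}\label{partial}
\partial_aU_a(y)=(f''-f)(a)\sinh(y-a),\qquad
\partial_bT_b(y)=k\Big(f''-\frac fK\Big)(b)\sinh\frac{y-b}k.
\end{equation}
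Since $U_y(y)=T_y(y)=f(y)$, it follows that for $y\neq a$ and $y\neq b$
\begin{equation}\label{signs}
\begin{gathered}
U_a(y)>f(y)\quad\text{if }a,y\geq p,\\
T_b(y)<f(y)\quad\text{if }0<b,y\leq y_*,\qquad T_b(y)>f(y)\quad\text{if }b,y\geq y_*.
\end{gathered}
\end{equation}

Consider now the OBM with volatility $\sigma_1$ for $x<0$ and $\sigma_2$ for $x\geq0$. It corresponds to the function $q_\lambda$ equal to $1$ for $y<\lambda$ and to $1/K$ for $y\geq\lambda$. Thus changing the discount rate amounts to moving the jump. Write $v_\lambda$ and $F_\lambda$ for the value function and the stopping region. The sets $F_\lambda$ grow with $\lambda$.

For $1\leq s<k$ define
$$
\omega(s)=p-\frac K{K-s^2},\qquad\Omega(s)=\int_1^s\omega(t)\,dt.
$$
The function $\omega$ is strictly decreasing and vanishes at $s_*:=y_*/p\in(1,k)$, and $\Omega(k-)=-\infty$. Hence the equation
\begin{equation}\label{z}
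\int_1^z\Big(1-\frac1t\Big)\omega(t)\,dt=0
\end{equation}
has exactly one root $z\in(1,k)$, and $z>s_*$. Put
\begin{equation}\label{lambda0}
\lambda_0:=p+\Omega(z)=p+\int_1^z\frac{\omega(t)}t\,dt=p+(p-1)\log z+\frac12\log\frac{K-z^2}{K-1}.
\end{equation}
Let $w_\lambda$ be the solution of $w''=q_\lambda w$ that equals $U_p(y)=p^p\e^{y-p}$ for $y\leq\lambda$. It is the increasing fundamental solution. For a broken drift, \cite[Remark 3]{MSdrift} observes that the bubble is born when a multiple of this solution touches the reward twice. The next lemma locates the double contact for OBM.

\begin{lemma}\label{double}
We have $p<\lambda_0<y_*$. Moreover $w_{\lambda_0}\geq f$, with equality exactly at $p$ and $pz$.
\end{lemma}

\begin{proof}
For any $\lambda$, the function $s=w_\lambda/w'_\lambda$ equals $1$ for $y\leq\lambda$. For $y>\lambda$ it solves $s'=1-s^2/K$ and increases to $k$. Taking $s$ as the variable, so that $dy=(p-\omega(s))\,ds$, we get for $y\geq\lambda$
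\begin{equation}\label{param}
y-ps=\lambda-p-\Omega(s),\qquad
\log w_\lambda=p\log(ps)+\lambda-p-\int_1^s\frac{\omega(t)}t\,dt.
\end{equation}
The function $(1/t-1/s_*)\omega(t)$ is positive for $t\neq s_*$. By \eqref{z} its integral over $(1,z)$ is $(1-1/s_*)\Omega(z)$. So $\lambda_0>p$.

Let $\lambda=\lambda_0$. For $y\geq\lambda_0$ we have $y-ps=\Omega(z)-\Omega(s)$. This is a strictly convex function of $s$, positive at $1$, negative at $s_*$ and zero at $z$. At the point where $s=s_*$ we therefore have $\lambda_0<y<ps_*=y_*$. At the point where $s=z$, \eqref{param} gives $y=pz$ and $w_{\lambda_0}=f$.

On $(0,\infty)$ the derivative of $\log(w_{\lambda_0}/f)$ is $1/s-p/y$, which has the sign of $y-ps$. The successive signs are $-,+,-,+$, with the first change at $p$ and the last at $pz$. The ratio equals $1$ at both points, and the claim follows.
\end{proof}

\begin{theorem}\label{obm}
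Assume \eqref{super}, and consider the OBM with volatility $\sigma_1$ for $x<0$ and $\sigma_2$ for $x\geq0$. Put $\lambda=\sqrt{2r}/\sigma_1$ and
$$
r_0=\tfrac12\sigma_1^2\lambda_0^2,\qquad r_1=\tfrac12p(p-1)\sigma_2^2.
$$
Then $\frac12p^2\sigma_1^2<r_0<r_1$, and the following hold.
\begin{description}
\item{\rm(a)} If $r_0\leq r<r_1$, that is, $\lambda_0\leq\lambda<y_*$, then
$$
\C_r=\Big(-\infty,\frac p\lambda-1\Big)\cup\Big(\frac{a(\lambda)}\lambda-1,\frac{b(\lambda)}\lambda-1\Big),
$$
where $(a(\lambda),b(\lambda))$ is the unique solution of
\begin{equation}\label{system}
U_a(\lambda)=T_b(\lambda),\quad U_a'(\lambda)=T_b'(\lambda),\qquad p\leq a<\lambda,\quad b>y_*.
\end{equation}
The function $a$ is an increasing homeomorphism of $[\lambda_0,y_*)$ onto $[p,y_*)$, and $b$ is a decreasing homeomorphism of $[\lambda_0,y_*)$ onto $(y_*,pz]$.
\item{\rm(b)} If $r\geq r_1$, then $\C_r=(-\infty,p/\lambda-1)$.
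\item{\rm(c)} If $0<r<r_0$, then $\C_r=(-\infty,ps/\lambda-1)$, where $s$ is the unique root in $(z,k)$ of $\Omega(s)=\lambda-p$.
\end{description}
\end{theorem}

\begin{proof}
The bounds on $r_0$ are those of Lemma \ref{double}. If $\lambda\geq y_*$, Lemma \ref{verify} applies to the function equal to $U_p$ on $(-\infty,p]$ and to $f$ afterwards. This proves (b). If $\lambda=\lambda_0$, it applies to the function equal to $w_{\lambda_0}$ on $(-\infty,pz]$ and to $f$ afterwards. Hence
\begin{equation}\label{F0}
F_{\lambda_0}=\{p\}\cup[pz,\infty).
\end{equation}

To prove (c), let $\lambda<\lambda_0$, so that $F_\lambda\subset F_{\lambda_0}$. The ratio $w_\lambda/w'_\lambda$ is a non-decreasing function of $y-\lambda$, strictly increasing for $y>\lambda$. Therefore
$$
\frac{w_\lambda(pz)}{w_\lambda(p)}<\frac{w_{\lambda_0}(pz)}{w_{\lambda_0}(p)}=\frac{f(pz)}{f(p)}.
$$
As $v_\lambda/w_\lambda$ is non-increasing, this gives $v_\lambda(p)>f(p)$. So $F_\lambda\subset[pz,\infty)$, where $f$ is superharmonic. By Lemma \ref{basic}(b), $F_\lambda=[c,\infty)$ with $c\geq pz$. To the left of $c$ the function $v_\lambda$ is a multiple of $w_\lambda$, so smooth fit gives $c=ps$ with $s=w_\lambda(c)/w'_\lambda(c)$. Thus $s\geq z$, and $\Omega(s)=\lambda-p<\Omega(z)$ by \eqref{param}. Since $\Omega$ is strictly decreasing on $[z,k)$, (c) follows.

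To prove (a), let $\lambda_0\leq\lambda<y_*$. By \eqref{bounds} and \eqref{F0}, $\min F_\lambda=p$. By Lemma \ref{basic}, the interval $(\lambda,y_*)$ is disjoint from $F_\lambda$ and every bubble meets it. Hence $F_\lambda=[p,a]\cup[b,\infty)$ with $p\leq a\leq\lambda$ and $y_*\leq b\leq pz$. Smooth fit gives $v_\lambda=U_a$ on $[a,\lambda]$ and $v_\lambda=T_b$ on $[\lambda,b]$. If $b=y_*$, then $v_\lambda(\lambda)<f(\lambda)$ by \eqref{signs}. If $a=\lambda$, then $v_\lambda(y_*)=T_\lambda(y_*)<f(y_*)$. Both are impossible, so \eqref{system} holds.

Conversely, let $(a,b)$ solve \eqref{system}. By \eqref{signs}, $U_a\geq f$ on $[a,\lambda]$ and $T_b\geq f$ on $[y_*,b]$. The maximum principle gives $T_b\geq f$ on $[\lambda,y_*]$ as well. By Lemma \ref{verify}, the function obtained by joining $U_p,f,U_a,T_b,f$ at $p,a,\lambda,b$ is $v_\lambda$. In particular
\begin{equation}\label{determine}
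U_a(\lambda)=T_b(\lambda)=v_\lambda(\lambda)=\lambda^pV_r(0).
\end{equation}
By \eqref{partial}, these equations determine $a\in[p,\lambda]$ and $b\geq y_*$. This proves uniqueness.

Equations \eqref{determine} also hold for $\lambda=y_*$, with unique solution $a=b=y_*$. Their right side is continuous in $\lambda$ by Lemma \ref{basic}(a). By uniqueness and compactness, $a$ and $b$ are continuous on $[\lambda_0,y_*]$. They start from $p$ and $pz$ by \eqref{F0}, and they are monotone because $F_\lambda$ grows.

Finally, let $\lambda_0\leq\lambda<\nu<y_*$, so that $v_\lambda\geq v_\nu$. If $a(\lambda)=a(\nu)$, then $v_\lambda$ and $v_\nu$ are tangent at $\lambda$. Just to the right of $\lambda$ we have $v''_\lambda=v_\lambda/K<v_\nu=v''_\nu$, and hence $v_\lambda<v_\nu$, a contradiction. If $b(\lambda)=b(\nu)$, the same contradiction arises just to the left of $\nu$. So the monotonicity is strict.
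\end{proof}

For $p=2$ this sharpens \cite[Theorem 2]{MS}. For instance, $\sigma_1=1$ and $\sigma_2=2$ give $z\approx1.594$ and $r_0\approx2.217$, where that theorem gives $2<r_0<4$. The next result shows that $r_0$ grows only like $\log^2K$, whereas $r_1$ is linear in $K$.

\begin{proposition}
Fix $p>1$ and $\sigma_1>0$. Then
\begin{align*}
r_0-\tfrac12p^2\sigma_1^2&\sim\tfrac3{16}\,\sigma_1^2(p-1)^3\Big(K-\frac p{p-1}\Big)^2&&\text{as }K\downarrow\frac p{p-1},\\
r_0&\sim\tfrac18\,\sigma_1^2(p-1)^2\log^2K&&\text{as }K\to\infty.
\end{align*}
\end{proposition}

\begin{proof}
In the first limit $\varepsilon:=s_*-1\sim\frac{p-1}{2p}\big(K-\frac p{p-1}\big)$. Since $\omega(t)=p(s_*^2-t^2)/(K-t^2)$, we have
$$
\omega(1+\varepsilon t)/\varepsilon\to2p(p-1)(1-t)\quad\text{uniformly for }t\in[0,2].
$$
The integral $\int_0^ht(1-t)\,dt$ changes sign at $h=3/2$, so \eqref{z} gives $(z-1)/\varepsilon\to3/2$. Thus $\lambda_0-p=\Omega(z)\sim\frac34p(p-1)\varepsilon^2$, which yields the first formula.

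In the second limit, $\Omega(z)>0$ implies $\operatorname{artanh}(z/k)<p+\operatorname{artanh}(1/k)$. So $z/k$ stays away from $1$. Also $z/k>s_*/k=\sqrt{1-1/p}$. Hence \eqref{lambda0} gives $\lambda_0=(p-1)\log k+O(1)$.
\end{proof}

\section{The possible stopping regions}

We keep the assumption \eqref{super} and return to arbitrary $\sigma\in\Sigma$. By Theorem \ref{obm}(a), the rule
$$
B(a(\nu))=b(\nu),\qquad\lambda_0\leq\nu<y_*,
$$
defines a decreasing homeomorphism $B\colon[p,y_*)\to(y_*,pz]$. It sends the left end of an OBM bubble to its right end. A \emph{gap} of a closed set is a bounded component of its complement.

\begin{theorem}\label{classification}
Assume \eqref{super}, fix $r>0$ and put $\lambda=\sqrt{2r}/\sigma_1$. A closed set $F\subset\R$ equals $\lambda(1+\Gamma_r)$ for some $\sigma\in\Sigma$ if and only if
\begin{description}
\item{\rm(a)} $F$ is unbounded above and $p\leq\inf F\leq pk$, and
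\item{\rm(b)} every gap $(\alpha,\beta)$ of $F$ satisfies $\alpha<y_*$ and $\beta\leq B(\alpha)$.
\end{description}
In that case $\sigma$ can be chosen to take only the values $\sigma_1$ and $\sigma_2$.
\end{theorem}

In the sufficiency part we build the value function first and read the volatility from it, as is done in inverse stopping problems (cf.\ \cite{EH}). We also use the change of variables of \cite{DK}.

\begin{proof}
By variation of constants, for $a>0$ and on any interval containing $a$,
\begin{equation}\label{belowU}
\text{if $h''\leq h$ and $h$ is tangent to $f$ at $a$, then }h\leq U_a.
\end{equation}
Here $h''$ may be a measure.

\emph{Necessity.} Let $F=F(q)$. Property (a) follows from \eqref{bounds}. Let $(\alpha,\beta)$ be a gap. Since $f''\leq qf$ on $[y_*,\infty)$, Lemma \ref{basic}(b) gives $\alpha<y_*$. Choose $\nu$ with $a(\nu)=\alpha$. As $v''\leq qv\leq v$, \eqref{belowU} gives
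$$
v(\nu)\leq U_\alpha(\nu)=v_\nu(\nu).
$$
Suppose that $\beta>b(\nu)$. On $(\nu,\beta)$ we have $v''=qv$ and $v_\nu''\leq v_\nu/K\leq qv_\nu$. Also $v(\beta)=f(\beta)=v_\nu(\beta)$. The maximum principle gives $v\leq v_\nu$ on $[\nu,\beta]$. Then $v=f$ at the point $b(\nu)\in(\alpha,\beta)$, a contradiction.

\emph{Sufficiency.} We construct $q$, with values in $\{1/K,1\}$, and a function $w$ as in Lemma \ref{verify} such that $\{w=f\}=F$. On $F$ put $q=1$ and $w=f$.

Consider a gap $(\alpha,\beta)$. If $\beta\leq y_*$, let $h=f$. Otherwise let $h=v_\nu$, where $b(\nu)=\beta$; then $a(\nu)\geq\alpha$, because $\beta\leq B(\alpha)$. In both cases $h$ is tangent to $f$ at $\alpha$ and $\beta$, and on $[\alpha,\beta]$
$$
h/K\leq h''\leq h,\qquad h\geq f,\qquad h(y)>f(y)\ \text{ if }y_*\leq y<\beta.
$$
By \eqref{belowU}, $h\leq M:=\min\{U_\alpha,U_\beta\}$ on $[\alpha,\beta]$. The difference $U_\alpha-U_\beta$ solves $U''=U$, and by \eqref{signs} it is negative at $\alpha$ and positive at $\beta$. So it has exactly one zero $\gamma$, and $M$ has a concave corner there.

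For a function $\phi$ on $[\alpha,\beta]$ define $\widehat\phi(\e^{2y/k})=\e^{y/k}\phi(y)$. Then $\widehat\phi''$ has the sign of $\phi''-\phi/K$. Thus $\widehat h$ is convex, and $\widehat M$ is smooth and strictly convex on each side of its corner. Define $w$ on $[\alpha,\beta]$ by letting $\widehat w$ be the greatest convex minorant of $\widehat M$. Then $h\leq w\leq M$, so $w$ is tangent to $f$ at $\alpha$ and $\beta$.

On each component of $\{w<M\}$ the function $\widehat w$ is a chord of $\widehat M$ lying below it. Such a component must contain $\gamma$. Hence $\{w<M\}$ is a single interval $(\xi,\eta)$ containing $\gamma$. A convex function is differentiable where it touches a smooth function from below, so $w$ is $C^1$. It solves $w''=qw$ if we put $q=1/K$ on $(\xi,\eta)$ and $q=1$ on the rest of the gap.

We check that $w>f$ in the gap. Suppose that $w(y)=f(y)$ for some $y\in(\alpha,\beta)$. Then $y\in(\xi,\eta)$, because $M>f$ in the gap, and $y<y_*$, because $w\geq h$. So $(w-f)''(y)=f(y)/K-f''(y)<0$, which is impossible at a minimum of $w-f$.

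Next consider $(-\infty,c)$, where $c=\min F$. If $c=p$, take $q=1$ and $w=U_p$. Otherwise take $q=1/K$ to the left of a point $c'\leq c$ and $q=1$ on $[c',c)$. Let $w$ be the solution of $w''=qw$ with $w(-\infty)=0$ and $w(c)=f(c)$. The ratio $s=w/w'$ equals $k$ up to $c'$. Afterwards it solves $s'=1-s^2$ and decreases towards $1$. Since $1<c/p\leq k$, we can choose $c'$ so that $s(c)=c/p$. Then $w$ is tangent to $f$ at $c$. For $0<y<c$ we have $y<ps(y)$, so $w/f$ is strictly decreasing there. Thus $w>f$ on $(-\infty,c)$.

It remains to check the regularity of $w$. All gaps lie in $[p,pz]$, and $f\leq w\leq U_\alpha$ on each of them. So $|w''-f''|$ is bounded on the gaps by a common constant. The function equal to $(w-f)'$ on the gaps and to $0$ on $F$ is therefore Lipschitz on $[c,\infty)$. Its integral over each gap is zero, so it is the derivative of $w-f$ on $[c,\infty)$. Its own derivative vanishes a.e.\ on $F$, and hence $w''=f''\leq qw$ a.e.\ on $F$. Finally, $w=f$ near $+\infty$. Lemma \ref{verify} gives $v=w$ and $F(q)=F$.
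\end{proof}

In particular, $A\cup[y_*,\infty)$ occurs for every closed $A\subset[p,y_*]$, for instance for a Cantor set. On the other hand, for all $\sigma\in\Sigma$ and $r>0$,
$$
1+\sup\C_r\leq z\,(1+\min\Gamma_r),
$$
with equality for the OBM of Theorem \ref{obm} at the rate $r_0$.

The volatility in Theorem \ref{classification} is chosen for one discount rate. We end the section with a volatility that produces bubbles at all rates.

\begin{proposition}\label{infinite}
Under \eqref{super} there is a volatility taking only the values $\sigma_1$ and $\sigma_2$ for which $\C_r$ has infinitely many bubbles for every $r>0$.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ with $1-\varepsilon pk>p/y_*$. In each interval $(2^n,2^{n+1})$, $n\in\mathbb Z$, take an open dense subset of measure at most $\varepsilon2^{n-1}$, and let $E$ be the union of these sets. Put $\sigma(x)=\sigma_2$ if $1+x\in E$, and $\sigma(x)=\sigma_1$ otherwise. For any $r>0$, $q$ equals $1/K$ on $\lambda E$ and $1$ elsewhere. The set $\lambda E$ is open and dense in $(0,\infty)$, and $\lambda E\cap(0,t)$ has measure at most $\varepsilon t$ for all $t>0$.

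By Lemma \ref{basic}(c), the set $A=F(q)\cap(0,y_*)$ is disjoint from $\lambda E$. So there is a bubble between any two points of $A$, and it suffices to show that $A$ is infinite.

Suppose that $A$ is finite, and let $c=\min(F(q)\cap[y_*,\infty))\leq pk$. By smooth fit at the points of $A$, the function $v$ solves $v''=qv$ on all of $(-\infty,c)$. Then $u=v'/v$ equals $1$ on $(-\infty,0]$ and solves $u'=q-u^2$. Hence $0<u\leq1$ and $u'\geq-\mathbf 1_{\lambda E}$ on $(0,c)$. It follows that
$$
u(c)\geq1-\varepsilon pk>p/y_*\geq p/c,
$$
which contradicts smooth fit at $c$.
\end{proof}

\section{OSP for diffusions with drift and skew points}

We return to the setting of Section 2. When there are finitely many exceptional points, Theorem \ref{criterion} often reduces to finitely many inequalities.

\begin{proposition}\label{finite}
Let $m$ have no atoms, and let $-\infty<\zeta_0<\zeta_1<\dots<\zeta_n<\zeta_{n+1}=\infty$. Assume that $g$ is non-decreasing and DC on $J=(\zeta_0,\infty)$. Assume also that $D^2g=\ell g\,m$ on each interval $(\zeta_j,\zeta_{j+1})$, with $\ell$ continuous and non-increasing on that interval. Then the OSP is bubble-free if and only if
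$$
D^+g(\zeta_j)\leq D^-g(\zeta_j)\quad\text{and}\quad\ell(\zeta_j+)\leq R(\zeta_j),\qquad j=1,\dots,n.
$$
\end{proposition}

\begin{proof}
Since $g$ is non-decreasing, the second inequality in \eqref{R} always holds. By Lemma \ref{ur}, for $s>0$ we therefore have $R(x)\geq s$ if and only if $G_s[g](x)\leq0$. The first condition of the proposition is \eqref{crit} on the set $\{\zeta_j\}$. So it remains to compare the second with the condition that $\ell\leq R$ almost everywhere.

Suppose that $R(\zeta_j)<s<\ell(\zeta_j+)$. Then $G_s[g]$ is positive at $\zeta_j$, and hence just to the right of it. There $R<s<\ell$, and \eqref{crit} fails.

Conversely, assume the second condition for all $j\geq1$. Let $x\in(\zeta_j,\zeta_{j+1})$ with $s:=\ell(x)>0$. By \eqref{G}, $G_s[g]$ is non-increasing on $(\zeta_j,x]$. Its right limit at $\zeta_j$ is non-positive. For $j\geq1$ this follows from $s\leq R(\zeta_j)$. For $j=0$, a positive limit would make $g/\psi_s$ decrease from the value $0$. Hence $G_s[g](x)\leq0$, that is, $\ell(x)\leq R(x)$.
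\end{proof}

\begin{example}
Let $X$ have volatility $\sigma_1$ and drift $\mu_1\geq0$ for $x<0$, and volatility $\sigma_2$ and drift $\mu_2\geq0$ for $x>0$. Here $\sigma_1,\sigma_2>0$ are arbitrary. Let the origin be a skew point of index $\beta\in(0,1)$. Thus
$$
S'(x)=\begin{cases}\e^{-2\mu_1x/\sigma_1^2}/(1-\beta),&x<0,\\ \e^{-2\mu_2x/\sigma_2^2}/\beta,&x>0,\end{cases}
\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)S'(x)}.
$$
Take $g(x)=((1+x)^+)^p$ with $p\geq1$. Proposition \ref{finite} applies with $\zeta_0=-1$, $\zeta_1=0$ and
$$
\ell(x)=\frac{p(p-1)\sigma_i^2}{2(1+x)^2}+\frac{p\mu_i}{1+x},
$$
where $i=1$ for $x<0$ and $i=2$ for $x>0$.

We have $D^+g(0)=\beta p$ and $D^-g(0)=(1-\beta)p$. For $x\leq0$, $\psi_r(x)=\e^{\kappa x}$, where $\kappa>0$ solves $\frac12\sigma_1^2\kappa^2+\mu_1\kappa=r$. So $u_r(0)=(1-\beta)\kappa$. With $\gamma=\beta/(1-\beta)$ this gives $R(0)=\frac12\sigma_1^2p^2\gamma^2+\mu_1p\gamma$. The OSP is therefore bubble-free if and only if
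$$
\beta\leq\tfrac12\qquad\text{and}\qquad(p-1)\sigma_2^2+2\mu_2\leq p\gamma^2\sigma_1^2+2\gamma\mu_1.
$$

The first condition is the one found in \cite{AS}. For $\beta=1/2$ the second contains the condition $\sigma_2^2\leq2\sigma_1^2$ of \cite{MS} (no drift, $p=2$) and the condition $\mu_2\leq\mu_1+\frac12$ of \cite{MSdrift} (unit volatility, $p=1$). For skew Brownian motion with the quadratic reward, the stopping region is an interval for all $r>0$ precisely when $\sqrt2-1\leq\beta\leq1/2$.
\end{example}

\end{document}
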